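# Hardness of Selecting Sparse Bayesian Belief Networks: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Bouckaert showed that finding an I-map with a minimum number of arcs is NP-hard, even with an oracle for conditional independence. We give a short proof of this theorem. A subset sum problem with $n$ numbers is written down as a table of $n+3$ weighted cases over binary variables. Comparing two products in a $2\times2$ table then shows that an arc can be saved on the complete network exactly when the problem has a solution. The same argument applies to the number of probabilities in a network, and small changes extend it to databases of polynomial size and to positive distributions.

**Keywords:** Bayesian belief networks, structure learning, I-map, independence oracle, NP-hardness.

## 1 Introduction

A belief network with few arcs is easier to store, to estimate and to interpret than one with many. Learning algorithms therefore look for a sparse structure that can still represent the distribution at hand, and they usually do so heuristically. A classical justification is Theorem 4.1 of [Bouckaert, 1994a]: finding an I-map with the fewest arcs is NP-hard, even if all questions about independence are answered for free.

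Bouckaert defers the proof to a technical report [Bouckaert, 1994b]. We have not been able to consult that report; as we recall, its reduction starts from the independent set problem. The best known proof of a result of this kind is that of [Chickering *et al.*, 2004], who count probabilities instead of arcs and also allow a bound on the number of parents. They replace every arc of a degree-bounded feedback arc set instance by one hidden and seven observed variables. Their analysis needs a theorem that the resulting distribution has a perfect map, a theorem on transforming networks by arc additions and reversals, and a case analysis of probability counts. Another route goes through the connection between sparse networks and elimination orderings (see [Squires *et al.*, 2020]). It leaves the combinatorial work to the NP-completeness of minimum fill-in [Yannakakis, 1981], and it still requires a distribution with prescribed independencies.

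In this paper we avoid optimizing over structures altogether, by asking only whether a *single* arc can be saved. This is so exactly when the distribution satisfies some independency statement, and a very small table makes that a subset sum question. The proof of the main theorem uses only the definitions and the NP-completeness of subset sum.

The graphical step is a known observation. That a complete structure with one arc removed has just one d-separation statement is noted in [Harviainen *et al.*, 2026], with a reference to [Faller and Janzing, 2025]. Related ideas give lower bounds on the number of independence tests [Zhang *et al.*, 2024; Franquesa Monés *et al.*, 2026]. Subset sum has been used for a different missing-arc problem, in linear models, by [Li, 2026]. Our contribution is the table and the reduction that it yields.

Section 2 fixes the terminology, and Section 3 contains the entire proof. Section 4 treats two restricted classes of distributions, which go beyond the original theorem. Section 5 concludes.

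## 2 Preliminaries

A *network structure* over a set of variables $U$ is a directed acyclic graph with node set $U$. It is *complete* if every two nodes are adjacent, and *incomplete* otherwise. A *trail* is a path in which arcs may be followed in either direction. An inner node of a trail is *head-to-head* if both of its arcs on the trail point to it. A set $Z$ *blocks* a trail if the trail has

- a head-to-head node that is not in $Z$ and has no descendant in $Z$, or
- an inner node that is in $Z$ and is not head-to-head.

Let $X$, $Y$ and $Z$ be disjoint sets of variables, with $X$ and $Y$ non-empty. The set $Z$ *d-separates* $X$ and $Y$ if it blocks all trails between them. For a distribution $P$, the *independency statement* $I(X,Z,Y)$ holds if
$$P(XYZ)\,P(Z)=P(XZ)\,P(YZ) \tag{1}$$
for all values of the variables. An *independence oracle* for $P$ decides such statements.

A structure is an *I-map* of $P$ if $I(X,Z,Y)$ holds whenever $Z$ d-separates $X$ and $Y$. Adjacent nodes are never d-separated, so a complete structure is an I-map of every distribution.

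All our variables are binary. For $A\subseteq U$, we write $\langle A\rangle$ for the case in which the variables in $A$ are 1 and all others are 0. A *table* is a list of cases with positive integer weights, written in binary. It defines the distribution proportional to the weights, with probability zero for unlisted cases.

Fix two variables $x,y$ and an instantiation of a set $Z\subseteq U\setminus\{x,y\}$. Let $N_{jk}$ be the total weight of the cases that agree with this instantiation and have $x=j$ and $y=k$. A non-negative $2\times2$ matrix is the product of a column and a row exactly when its determinant vanishes. Hence $I(x,Z,y)$ holds if and only if
$$\Delta=N_{00}N_{11}-N_{01}N_{10} \tag{2}$$
is zero for every instantiation of $Z$. We write $Z=0$ for the all-zero instantiation, which is the only one when $Z$ is empty.

The *subset sum problem* asks, for positive integers $a_1,\ldots,a_n$ and $t$, whether some of the $a_i$ add up to $t$. It is NP-complete [Karp, 1972; Garey and Johnson, 1979].

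## 3 Selecting Network Structures

**Theorem 3.1** *It is NP-hard to find an I-map with a minimum number of arcs for a given distribution $P$, even if an independence oracle for $P$ is available. It is already NP-hard to decide whether $P$ has an incomplete I-map, with $P$ given by a table over binary variables.*

The first sentence is Bouckaert's theorem. We begin with the graphical step.

**Lemma 3.2** *A distribution has an incomplete I-map if and only if $I(x,Z,y)$ holds for some variables $x,y$ and some set $Z$.*

**Proof.** Let $x$ and $y$ be non-adjacent in an I-map, with $x$ before $y$ in a topological ordering. Let $Z$ consist of the nodes before $y$, except $x$. Consider a trail between $x$ and $y$. If it visits a node after $y$, its latest node is head-to-head, and neither this node nor any of its descendants is in $Z$. Otherwise, the neighbor of $y$ on the trail is a parent of $y$ other than $x$, so it is in $Z$ and is not head-to-head. Either way the trail is blocked, and so $I(x,Z,y)$ holds.

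Conversely, let $I(x,Z,y)$ hold. Order the variables as $Z$, $x$, $y$, followed by the rest, and draw all forward arcs except $x\to y$. Only $\{x\}$ and $\{y\}$ can be d-separated. A set that d-separates them must contain every $z\in Z$, because of the trail $x\leftarrow z\to y$. It can contain no other node $e$, because of the trail $x\to e\leftarrow y$. So the set is $Z$, and the structure is an I-map. $\square$

Given a subset sum instance $a_1,\ldots,a_n,t$, let $U=\{x_1,\ldots,x_n,u,v\}$ and let $P$ be defined by Table 1.

| case | $x_1$ | $\cdots$ | $x_n$ | $u$ | $v$ | weight |
|---|---|---|---|---|---|---|
| $\langle x_1\rangle$ | 1 | $\cdots$ | 0 | 0 | 0 | $a_1$ |
| $\vdots$ | | $\ddots$ | | $\vdots$ | $\vdots$ | $\vdots$ |
| $\langle x_n\rangle$ | 0 | $\cdots$ | 1 | 0 | 0 | $a_n$ |
| $\langle u\rangle$ | 0 | $\cdots$ | 0 | 1 | 0 | $t$ |
| $\langle v\rangle$ | 0 | $\cdots$ | 0 | 0 | 1 | $t$ |
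| $\langle u,v\rangle$ | 0 | $\cdots$ | 0 | 1 | 1 | $t$ |

Table 1: The distribution for a subset sum instance.

**Lemma 3.3** *In $P$, the statement $I(x,Z,y)$ holds if and only if $\{x,y\}=\{u,v\}$ and $\sum_{x_i\notin Z}a_i=t$.*

**Proof.** Let $\{x,y\}\ne\{u,v\}$ and take $Z=0$. The cases $\langle x\rangle$ and $\langle y\rangle$ give $N_{10}>0$ and $N_{01}>0$, while no listed case has $x=y=1$. So $\Delta<0$.

Let $\{x,y\}=\{u,v\}$. If some variable in $Z$ is 1, then $u=v=0$, so $\Delta=0$. For $Z=0$ we have $N_{01}=N_{10}=N_{11}=t$ and $N_{00}=\sum_{x_i\notin Z}a_i$, so
$$\Delta=t\,\Big(\sum_{x_i\notin Z}a_i-t\Big). \qquad\square$$

**Proof of Theorem 3.1.** By the two lemmas, the subset sum instance has a solution if and only if $P$ has an incomplete I-map. Equivalently, an I-map with a minimum number of arcs has fewer than $\binom{n+2}{2}$ arcs.

Table 1 is built in polynomial time, and the oracle can be simulated from the table in polynomial time. Indeed, both sides of (1) vanish unless the values of $X$, of $Y$ and of $Z$ each occur in the table, which leaves at most $(n+3)^3$ equations to check. So a polynomial-time algorithm for either problem, with or without the oracle, would solve subset sum in polynomial time. $\square$

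For example, take the numbers $3,5,7$. For $t=8$, the statement $I(u,\{x_3\},v)$ holds, and the ordering $x_3,u,v,x_1,x_2$ gives an I-map with nine arcs. For $t=9$, every I-map has all ten arcs.

Bouckaert also considers *minimum I-maps*. These are I-maps from which no arc can be removed and which require the least number of probabilities. The same instances settle this problem.

**Corollary 3.4** *Finding a minimum I-map is NP-hard, even if an independence oracle is available.*

**Proof.** Over $m$ binary variables in topological order, with parent-sets $\pi_i$, a structure requires $\sum_i 2^{|\pi_i|}\le\sum_i2^{i-1}=2^m-1$ probabilities. Equality holds exactly for complete structures. So a minimum I-map is incomplete if and only if some I-map is incomplete. $\square$

## 4 Restricted Distributions

Table 1 has large weights and omits most cases. Theorem 3.1 allows both, but neither is the source of the hardness. We first remove the large weights. The *independent set problem* asks whether a graph has $k$ pairwise non-adjacent vertices; it is NP-complete [Garey and Johnson, 1979].

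**Theorem 4.1** *The problems of Theorem 3.1 and Corollary 3.4 remain NP-hard when $P$ is the relative frequency distribution of a database of $O(|U|^3)$ cases.*

**Proof.** Let $G$ be a graph on $\{1,\ldots,n\}$, let $1\le k\le n$, and put $a=5n^2$. Take Table 1 with all $a_i=a$ and $t=ka$, and add the case $\langle x_i,x_j\rangle$ with weight 1 for every edge $ij$ of $G$. The total weight is $N\le21n^3<a^2$, so we can write out a database of $N$ cases.

For $\{x,y\}\neq\{u,v\}$ and $Z=0$, we have $N_{01},N_{10}\ge a$ and $N_{11}\le1$. Hence $\Delta\le N-a^2<0$.

For $\{u,v\}$, again only $Z=0$ can give $\Delta\neq0$. Let $S=\{i:x_i\notin Z\}$, and let $e(S)$ be the number of edges inside $S$. Then
$$\Delta=t\,\big(a|S|+e(S)-ka\big).$$
Since $e(S)<a$, this vanishes exactly when $|S|=k$ and $e(S)=0$. By Lemma 3.2, there is an incomplete I-map if and only if $G$ has an independent set of size $k$. The oracle is simulated from the table as before. $\square$

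So the problem is NP-hard in the strong sense. Next we remove the zero probabilities.

**Theorem 4.2** *The problems of Theorem 3.1 and Corollary 3.4 remain NP-hard for positive distributions, given as a mixture of a table and the uniform distribution.*

**Proof.** In Table 1, raise the weight of $\langle u,v\rangle$ to $2t$, and add the cases $\langle x_i,u\rangle$ with weights $a_i$. Let $N$ be the total weight, and let $N_{jk}$ and $\Delta$ refer to this new table. To obtain $P$, add weight $2^{-n}/(2N)$ to each of the $2^{n+2}$ possible cases and normalize.

For a given instantiation of $Z$, the added weight raises all four $N_{jk}$ by the same amount $c\le1/(2N)$. It therefore changes $\Delta$ by
$$c\,(N_{00}+N_{11}-N_{01}-N_{10}), \tag{3}$$
which is at most $1/2$ in absolute value. As $\Delta$ is an integer, a non-zero $\Delta$ stays non-zero. We check that Lemma 3.3 still holds.

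- For the pairs $(x_i,x_j)$ and $(x_i,v)$, its proof gives $\Delta<0$ at $Z=0$.
- For the pair $(x_i,u)$ at $Z=0$, we have $N_{10}=N_{11}=a_i$. The difference $N_{01}-N_{00}$ is $t$ if $v\in Z$ and $2t$ otherwise. So $\Delta<0$.
- For the pair $(u,v)$ with some variable in $Z$ equal to 1, we have $N_{00}=N_{10}$ and $N_{01}=N_{11}=0$. Both $\Delta$ and (3) vanish.
- For the pair $(u,v)$ at $Z=0$, put $s=\sum_{x_i\notin Z}a_i$. Then $(N_{00},N_{01},N_{10},N_{11})=(s,\,t,\,s+t,\,2t)$. So (3) vanishes and $\Delta=t(s-t)$.

Finally, $I(X,Z,Y)$ implies $I(x,Z,y)$ for all $x\in X$ and $y\in Y$. It therefore holds only if $X$ and $Y$ are $\{u\}$ and $\{v\}$ in some order, and then the oracle only has to compare $s$ with $t$. The rest follows as in Section 3. $\square$

## 5 Conclusion

We have proved that selecting an I-map with the fewest arcs, or with the fewest probabilities, is NP-hard in the presence of an independence oracle. Checking a proposed independency is easy, but deciding whether there is any independency at all is already hard. This remains so for binary variables, both for small databases and for positive distributions.

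Our instances have dense I-maps. They therefore do not give the additional results of [Chickering *et al.*, 2004] on networks with a bounded number of parents, or on distributions that have a perfect map with hidden variables. It would be interesting to find an equally small construction for those settings.

## References

[Bouckaert, 1994a] R. R. Bouckaert. Properties of Bayesian belief network learning algorithms. In *Proceedings of the Tenth Conference on Uncertainty in Artificial Intelligence*, 1994.

[Bouckaert, 1994b] R. R. Bouckaert. Technical report accompanying [Bouckaert, 1994a]. Department of Computer Science, Utrecht University, 1994.

[Chickering *et al.*, 2004] D. M. Chickering, D. Heckerman, and C. Meek. Large-sample learning of Bayesian networks is NP-hard. *Journal of Machine Learning Research*, 5:1287–1330, 2004. Conference version: arXiv:1212.2468.

[Faller and Janzing, 2025] P. M. Faller and D. Janzing. On different notions of redundancy in conditional-independence-based discovery of graphical models. Preprint, 2025.

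[Franquesa Monés *et al.*, 2026] M. Franquesa Monés, J. Zhang, and C. Uhler. On the number of conditional independence tests in constraint-based causal discovery. arXiv:2603.21844, 2026.

[Garey and Johnson, 1979] M. R. Garey and D. S. Johnson. *Computers and Intractability: A Guide to the Theory of NP-Completeness*. Freeman, 1979.

[Harviainen *et al.*, 2026] J. Harviainen, P. Parviainen, and V. S. Sharma. Learning Bayesian and Markov networks with an unreliable oracle. arXiv:2603.09563, 2026.

[Karp, 1972] R. M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, pages 85–103. Plenum, 1972.

[Li, 2026] P. Li. Common-DAG support from targeted covariance changes under confounding. arXiv:2611.15052, 2026.

[Squires *et al.*, 2020] C. Squires, J. Amaniampong, and C. Uhler. Efficient permutation discovery in causal DAGs. arXiv:2011.03610, 2020.

[Yannakakis, 1981] M. Yannakakis. Computing the minimum fill-in is NP-complete. *SIAM Journal on Algebraic and Discrete Methods*, 2(1):77–79, 1981.

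[Zhang *et al.*, 2024] J. Zhang, K. Shiragur, and C. Uhler. Membership testing in Markov equivalence classes via independence queries. In *Proceedings of AISTATS*, 2024.
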